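# Stable Feature Selection: Online Sparse Linear Regression under RIP with Logarithmically Many Feature Switches

Claude

*Autonomous unpublished manuscript*

## Abstract

In online sparse linear regression, a learner reads a few of the $d$ features of each example and competes with the best $k$-sparse linear predictor. We ask how often the learner must change the features it reads when the labels are adversarial. The efficient algorithm of Kale, Karnin, Liang and Pál bounds both the regret and the number of changes by about $T^{2/3}$, the optimal rate for bandits with switching costs. We show that under the restricted isometry property on blocks of examples, both can be logarithmic in $T$. Our algorithm is efficient and reads $O(k\log d)$ features per round. Its $O(d\log^2 d\,\log T)$ feature switches are optimal up to the factor $\log^2 d$. More generally, with $W$ switches the optimal expected regret decays exponentially in $W/d$, whereas the optimal high-probability regret decays as $(d/W)^2$, up to factors of $k$ and logarithms. If restricted isometry is weakened to a bound on the restricted condition number, the decay can be no faster than $d/W$.

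## 1 Introduction

A feature can be expensive to set up as well as to read. A sensor has to be installed, and a laboratory test has to be calibrated. A learner that reads ten features per example but replaces all ten every round may therefore be of little use.

In *online sparse linear regression* (OSLR), the learner selects at most $k_0$ coordinates of a hidden vector $x_t\in\mathbb R^d$ in each of $T$ rounds. It sees their values, predicts $\hat y_t$, and is then shown the label $y_t$. Its regret is

$$\mathrm{Regret}_T=\sum_{t=1}^T(y_t-\hat y_t)^2-\min_{\|w\|_0\le k}\sum_{t=1}^T(y_t-\langle x_t,w\rangle)^2 .$$

The problem is computationally hard in general (Foster et al., 2016). Kale et al. (2017) gave efficient algorithms with $k_0=\tilde O(k)$ under conditions related to the restricted isometry property (RIP). In the *agnostic* setting, where labels are arbitrary, their algorithm keeps its features fixed during mini-batches. It uses order $T^{2/3}$ batches and has expected regret $\tilde O(T^{2/3})$.

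This is the optimal balance between regret and switching for adversarial bandits (Dekel et al., 2014). It is natural to ask whether $T^{2/3}$ is likewise the price of keeping the features stable.

Under RIP, the price is only logarithmic. To see why regression differs from bandits, consider a feature that predicts the label perfectly for $\lambda$ rounds and is noise otherwise. The comparator must use one coefficient throughout, so it gains only about $\lambda^2/T$ from this feature. A learner that happens to be reading the feature can refit, and gains about $\lambda$. We show that such gains pay, in expectation, for everything the learner misses.

### 1.1 Summary of Results

We count one *switch* whenever a feature enters the observed set. The table gives the regret with at most $W\ge d$ switches. It assumes that all blocks of $t_0=\tilde O(k)$ or more examples are well conditioned, as they are for random designs. Theorems 2, 3 and 8 give the precise statements and ranges.

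| Assumption | Guarantee | Upper bound | Lower bound |
|---|---|---|---|
| Block RIP | expectation | $O\big(Te^{-\Omega(W/(d\log^2 d))}\big)+\tilde O(d)$ | $Te^{-O(W/d)}-2$ |
| Block RIP | high probability | $\tilde O(kd^2T/W^2+W)$ | $\Omega(d^2T/W^2)$ |
| Bounded block condition number | expectation | not studied here | $\Omega(dT/W)$ |

The upper bounds come from a single polynomial-time algorithm with $k_0=\tilde O(k)$. The lower bounds hold for all algorithms with $k_0\le d/8$. Consider the sum of the switch budget and the regret, for large $T$.

- In expectation, its optimal value is $d\log T$, up to a factor $O(\log^2 d)$.
- With high probability, its optimal value is $d^{2/3}T^{1/3}$, up to a factor $\tilde O(k^{1/3})$.
- Under the condition number assumption alone, it is $\Omega(\sqrt{dT})$.

The last statement shows that the normalization in RIP, which fixes the scale of the features over time, matters even with unlimited computation.

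### 1.2 Related work

For agnostic OSLR under RIP, we know of no published polynomial-time improvement on the $\tilde O(T^{2/3})$ bound, even with unlimited switching. The efficient algorithms of Ito et al. (2017) and Li et al. (2025) assume that the labels follow a sparse linear model.

Without assumptions on the design, Foster et al. (2016) and Cao et al. (2026) obtain regret $\tilde O(\sqrt T)$ by enumerating supports. Cao et al. also prove an $\Omega(\sqrt T)$ lower bound for learners that predict with only $k$ features. Kale et al. (2017) mention a lower bound of the same order. Theorem 2 shows that no such bound extends to a budget of $Ck\log d$ under block RIP. Saad and Blanchard (2023) found an analogous benefit from one spare expert in prediction with limited advice, without restricting switches.

With $W$ switches, the optimal regret scales as $T/\sqrt W$ for bandits and, for small $W$, as $T/W$ for experts (Arora et al., 2012; Dekel et al., 2014; Altschuler and Talwar, 2018). In those problems, the rates in expectation and with high probability agree up to logarithms. Sherman and Koren (2021) obtain $\tilde O(T/W^2)$ for strongly convex losses with full information, counting changes of the parameter vector. Simchi-Levi and Xu (2019) measure a switch budget for stochastic bandits by the number of passes over the arms, as our lower bounds do.

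The closest idea to ours appears in Cesa-Bianchi et al. (2026). They use the benefit of acting on an observation to offset estimation error, and obtain $\tilde O(\sqrt T)$ regret with switching costs on certain feedback graphs.

We take refitting within mini-batches from Kale et al. (2017). Our outer loop is iterative hard thresholding (Blumensath and Davies, 2009) with relaxed sparsity (Jain et al., 2014), which Murata and Suzuki (2018) applied to stochastic data with limited observations. We also use online gradient descent (Zinkevich, 2003), the median of means (Nemirovski and Yudin, 1983), and the proportional reinforcement rule of Roth and Erev (1995). The main new ingredient is Lemma 5, which bounds both a gradient and the error in estimating it by the gain that this rule collects.

### 1.3 Notation and Preliminaries

We write $x(i)$ for a coordinate of $x$, and $x(S)$ for $x$ with the coordinates outside $S\subseteq[d]$ set to zero. The norm $\|\cdot\|$ is Euclidean, and
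$$\|x\|_{(m)}=\max_{|S|\le m}\|x(S)\|.$$
The map $H_s$ keeps $s$ coordinates of largest magnitude and zeroes the rest. The map $\mathrm{clip}$ projects onto $[-1,1]$. We assume $d,T\ge2$.

**Definition 1 (Block RIP).** Let $\epsilon\in(0,1)$. The sequence $x_1,\dots,x_T$ satisfies *block RIP* with parameters $(\epsilon,K,t_0)$ if, for every interval $I$ of at least $t_0$ rounds and every $K$-sparse $v$,
$$(1-\epsilon)^2\|v\|^2\le\frac1{|I|}\sum_{t\in I}\langle x_t,v\rangle^2\le(1+\epsilon)^2\|v\|^2 .$$

We put $\mu=(1-\epsilon)^2$ and use $(1+\epsilon)^2\le4$. Any fixed $\epsilon<1$ is allowed. Constants hidden by asymptotic notation depend only on $\epsilon$, and we have not optimized them. The notation $\tilde O$ also hides polylogarithmic factors.

Kale et al. (2017) state their agnostic result under the *block bounded restricted condition number property* (BBRCNP). It requires $\|X_Iv\|\le\kappa\|X_Iv'\|$ for the same intervals and all $K$-sparse unit vectors $v,v'$, where $X_I$ has rows $(x_t)_{t\in I}$. Up to constants and one global rescaling, block RIP is BBRCNP together with a common scale for all blocks.

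An $n\times d$ matrix of independent uniform signs fails RIP with parameters $(\epsilon,K)$ with probability at most $2e^{-c_\epsilon n}$, provided $n\ge C_\epsilon K\log(ed/K)$ (Baraniuk et al., 2008). A union bound over intervals shows that, for a large enough $C=C(\epsilon)$,

$$t_0\ge C(K\log d+\log T)\quad\Longrightarrow\quad\Pr[\text{random signs violate block RIP}]\le\frac1{20T}.\tag{1}$$

### 1.4 Online Sparse Linear Regression with Few Switches

The examples are fixed before play begins and satisfy $\|x_t\|_\infty\le1$ and $|y_t|\le1$. The learner knows $T,k,\epsilon,t_0$ and may randomize. In round $t$ it does the following.

1. Select $S_t\subseteq[d]$ with $|S_t|\le k_0$, where $k_0\le d$.
2. See $x_t(S_t)$ and predict $\hat y_t\in\mathbb R$.
3. See $y_t$.

The number of switches is $\sum_t|S_t\setminus S_{t-1}|$, with $S_0=\emptyset$. A learner has *switch budget* $W$ if this number never exceeds $W$. Updating the coefficients of the features already being read is free.

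## 2 Upper Bounds

### 2.1 Algorithm

Time is divided into epochs of geometrically increasing length, and each epoch is divided into $M$ equal batches. A sparse *base vector* $w_j$ stays fixed throughout epoch $j$. In each batch the learner also reads a set of *probes*, and uses them to correct the base prediction. Half of the probes are drawn uniformly. The other half are drawn in proportion to the gain credited to each feature so far in the epoch.

Fix
$$C_0=10^6,\qquad \eta=\frac1{32C_0},\qquad \gamma=\frac{\eta\mu}6,\qquad s=k+\lceil k/\gamma^2\rceil,\qquad m=3s .$$
The inputs are an odd integer $\ell$, the number $M$ of batches per epoch, and an initial batch length $B$. Define
$$K=s+2\ell m,\qquad R=Mm/d .$$
We call the inputs *admissible* if
$$K\le k_0,\qquad \ell\ge\max\{9,\,2\ln d,\,1+\ln M\},\qquad R\ge\frac{64C_0\ell}{\mu},\qquad B\ge\max\Big\{t_0,\frac2\gamma\Big\}.\tag{2}$$

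Let $\mathcal T_b$ be the $b$-th batch of epoch $j$, and let $B_j$ be its length. The correlations of the features with the base residual in this batch form the vector
$$z_b=\frac1{B_j}\sum_{t\in\mathcal T_b}(y_t-\langle x_t,w_j\rangle)\,x_t .$$

**Algorithm 1: Hard thresholding with reinforced probes**

Set $w_1=0$ and $B'=B$. For epochs $j=1,2,\dots$:

1. Let $T'$ be the number of rounds left, and set $B_j=\min\{B',\lfloor T'/M\rfloor\}$. If $B_j<t_0$, read nothing and predict $0$ in all remaining rounds.
2. Set the credit vector $\pi\in\mathbb R^d$ to zero.
3. For $b=1,\dots,M$:
   - Draw independent uniform $m$-element subsets $U_{b,1},\dots,U_{b,\ell}$ of $[d]$. If $\pi\ne0$, also draw $\ell m$ independent indices from the distribution $\pi/\|\pi\|_1$. Let $P_b$ be the set of all indices drawn.
   - Set $v=0$. In each round $t\in\mathcal T_b$, read $S_t=\mathrm{supp}(w_j)\cup P_b$, then predict and update by
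   $$\hat y_t=\mathrm{clip}\langle x_t,w_j+v\rangle,\qquad v\leftarrow v+\frac{y_t-\hat y_t}{4B_j}\,x_t(P_b).$$
   - For each $i\in P_b$, compute $z_b(i)$ and add $z_b(i)^2$ to $\pi(i)$.
4. For each $i\in[d]$, set
$$\hat g(i)=\operatorname*{median}_{r\in[\ell]}\ \frac1R\sum_{b=1}^M z_b(i)\,\mathbf 1[i\in U_{b,r}].$$
5. Let $w_{j+1}$ be the projection of $H_s(w_j+\eta\hat g)$ onto the ball $\{\|w\|\le\mu^{-1/2}\}$. Set $B'=\lfloor(1+\gamma)B_j\rfloor$.

The algorithm reads at most $K$ features per round, and changes them only between batches. It uses $O(K)$ arithmetic operations per round, plus polynomial work between batches.

### 2.2 Main Results

**Theorem 2 (Expected regret).** There is $K=O(k\log d)$ such that the following holds whenever $k_0\ge K$ and the features satisfy block RIP with parameters $(\epsilon,K,t_0)$. With suitable inputs, Algorithm 1 makes $O(d\log^2d\,\log T)$ switches, and
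$$\mathbf E[\mathrm{Regret}_T]=O\Big(d\log^2 d\,\log T+\frac{t_0\,d\log d}{k}\Big).$$
More generally, for every $W$ there is a polynomial-time learner with switch budget $W$ whose expected regret exceeds this bound by at most
$$O\big(Te^{-cW/(d\log^2d)}\big),\qquad c=c(\epsilon)>0 .$$

For the smallest $t_0$ allowed by (1) and $T\ge d$, the term containing $t_0$ is absorbed by the first term.

**Theorem 3 (High probability).** Let $\delta\in(0,1)$ and $W\ge1$. There is $K=O(k\log(dT/\delta))$ such that the following holds whenever $k_0\ge K$ and the features satisfy block RIP with parameters $(\epsilon,K,t_0)$. A polynomial-time learner with switch budget $W$ achieves, with probability at least $1-\delta$,
$$\mathrm{Regret}_T=O\Big(\frac{kd^2T}{W^2}\log^6\frac{dT}\delta+\Big(1+\frac{t_0}k\Big)W\Big).$$

### 2.3 Sketch of Proof

We state the lemmas here. Their proofs, and the proofs of both theorems, are in Appendix A. The first lemma shows that the credit given to a probe corresponds to an actual reduction in loss.

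**Lemma 4 (Gain from probing).** Under block RIP with parameters $(\epsilon,K,t_0)$, every batch satisfies
$$\sum_{t\in\mathcal T_b}(y_t-\hat y_t)^2\le\sum_{t\in\mathcal T_b}(y_t-\langle x_t,w_j\rangle)^2-\frac{B_j}8\|z_b(P_b)\|^2+|P_b| .$$

Now condition on the history before an epoch. The vectors $z_1,\dots,z_M$ are then fixed, because they involve the base vector and not the corrections. Define
$$g=\frac1M\sum_{b}z_b,\qquad G=\frac1M\sum_b\|z_b(P_b)\|^2 .$$
The vector $-2g$ is the gradient at $w_j$ of the average loss over the epoch. The random variable $G$ measures the gain per round.

**Lemma 5 (The gain controls the gradient and its error).** Suppose the inputs are admissible, and let $z_1,\dots,z_M$ be any fixed vectors.

(a) We have
$$\|g\|_{(m)}^2\le C_0\,\mathbf E[G],\qquad \mathbf E\|\hat g-g\|_{(m)}^2\le C_0\frac\ell R\,\mathbf E[G].$$

(b) If $\|z_b\|_\infty\le Z$ for all $b$, then with probability at least $1-2e^{-\ell/2}$,
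$$\|g\|_{(m)}^2\le C_0\Big(G+\frac{mZ^2}{R^2}\Big),\qquad\|\hat g-g\|_{(m)}^2\le C_0\Big(\frac\ell RG+\frac{mZ^2}{R^2}\Big).$$

Part (a) has no additive error. For this reason the number of batches per epoch need not grow with $T$.

Uniform probes alone would collect only about a fraction $\ell m/d$ of the available gain. Reinforcement removes this loss. Let $h_{i,1}\ge\dots\ge h_{i,M}$ be the numbers $|z_b(i)|$ in sorted order. Using the credits at the end of the epoch, define
$$\Gamma_i=\frac1M\Big(\pi(i)+\frac{\|\pi\|_1}m\Big).$$
Since $\|\pi\|_1=MG$,
$$\sum_{i\in S}\Gamma_i\le2G\qquad\text{whenever }|S|\le m.\tag{3}$$

**Lemma 6 (Reinforcement).** Let $p=\ell m/(2d)$. In the setting of Lemma 5, for all $i\in[d]$ and $n\in[M]$,
$$\Pr\Big[\Gamma_i<\frac{n\,h_{i,n}^2}{8M}\Big]\le e^{-pn/4}.$$

Once a useful feature has been found, it attracts further probes and earns more credit. Other features can crowd it out only by earning a great deal themselves. In either case $\Gamma_i$ is large.

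The last lemma accounts for the updates of the base vector. Let $N_j=MB_j$ be the length of epoch $j$. Using that epoch's $g$, $\hat g$ and $G$, put
$$\Xi_j=2\eta\|g\|_{(m)}^2+\frac4\mu\|\hat g-g\|_{(m)}^2-\frac G8 .$$

**Lemma 7 (Regret decomposition).** With admissible inputs, the algorithm runs
$$J\le2+\frac4\gamma\max\Big\{0,\ln\frac T{MB}\Big\}$$
epochs and makes at most $JMK$ switches. Under block RIP with parameters $(\epsilon,K,t_0)$, every run satisfies
$$\mathrm{Regret}_T\le\frac{2MB}{\eta\mu}+JMK+\sum_{j=1}^JN_j\Xi_j .$$

Lemma 5(a) gives $\mathbf E[\Xi_j]\le0$, which leads to Theorem 2. Lemma 5(b) gives $\Xi_j\le O(k/R^2)$ with high probability, which leads to Theorem 3.

## 3 Lower Bounds

### 3.1 Construction

Fix a learner with $k_0\le d/8$ and switch budget $W\ge1$, and put $Q=\lceil8W/d\rceil$. Clipping cannot increase the loss, so we may assume $|\hat y_t|\le1$. The regret is then at most $4T$.

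In the *reference run*, $x_t=\alpha_t\xi_t$ for deterministic scales $\alpha_t\in(0,1]$. All coordinates of the $\xi_t$ and all labels are independent uniform signs.

Among any $Q$ disjoint intervals, there is an interval $I$ in which this run makes at most $d/8$ switches in expectation. It therefore reads at most $k_0+d/8\le d/4$ distinct features during $I$, in expectation. Draw $i^*\in[d]$ uniformly and independently. Let $\mathcal E$ be the event that the reference run never reads $i^*$ during $I$. Then $\Pr[\mathcal E]\ge3/4$.

The *planted run* uses the same randomness, but $\xi_t(i^*)$ is replaced by $y_t$ for $t\in I$, and possibly in later rounds too. The modified $\xi_t$ still consist of independent uniform signs, so (1) applies to them.

In the planted run, a round without replacement has expected loss at least $1$, since its label is independent of the prediction. For $t\in I$, let $\mathcal E_t\supseteq\mathcal E$ be the event that the reference run has not read $i^*$ in any round of $I$ up to and including $t$. On $\mathcal E_t$ the two runs make the same prediction. The event $\mathcal E_t$ and the reference prediction are jointly independent of $y_t$. Hence the planted run satisfies
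$$\mathbf E(y_t-\hat y_t)^2\ge\Pr[\mathcal E_t]\ge\tfrac34\qquad(t\in I).\tag{4}$$

### 3.2 Main Result

**Theorem 8.** Let $k\ge1$, and let $(\epsilon,K,t_0)$ satisfy the hypothesis of (1). Consider any learner with $k_0\le d/8$ and switch budget $W\ge1$, and put $Q=\lceil8W/d\rceil$.

(a) On some block RIP sequence, $\mathbf E[\mathrm{Regret}_T]\ge T4^{-Q}-2$.

(b) If $T\ge200Q^2$, then on some block RIP sequence, $\mathrm{Regret}_T\ge T/(32Q^2)$ with probability at least $1/2$.

(c) If $T\ge Qt_0$, then on some sequence satisfying BBRCNP with $\kappa=e^2\frac{1+\epsilon}{1-\epsilon}$, we have $\mathbf E[\mathrm{Regret}_T]\ge T/(8Q)-1$.

*Proof.* In (a) and (c) we may assume that the stated bound is positive, since zero labels give nonnegative regret. By (1), the event that the planted signs violate block RIP contributes at most $1/5$ to the expected regret. In each part, averaging over the remaining sequences yields a fixed one.

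(a) Take $\alpha_t=1$ and $\tau_0=\lfloor T4^{-Q}\rfloor$. Use the intervals $(4^{q-1}\tau_0,4^q\tau_0]$ for $q\in[Q]$. Write $I=(\tau,4\tau]$, and plant in every round after $\tau$.

By (4), the learner's expected loss is at least $3\tau$. The predictor $x\mapsto x(i^*)$ has expected loss $2\tau$. The expected regret is therefore at least $\tau\ge T4^{-Q}-1$.

(b) Take $\alpha_t=1$, use intervals of length $\lambda=\lfloor T/Q\rfloor$, and plant only in $I$. Note that $\lambda^2/T\ge T/(4Q^2)\ge50$. On $\mathcal E$, the two runs make the same predictions in all rounds.

The loss of the reference run is $T-2\sum_t(y_t\hat y_t-\hat y_t^2/2)$. Since $\cosh a\le e^{a^2/2}$, the exponential of this sum has expectation at most $1$. The loss is thus at least $T-6$, except with probability $e^{-3}$.

On the planted sequence, the best multiple of $x(i^*)$ has loss $T-(\lambda+\zeta)^2/T$, where $\zeta$ is a sum of $T-\lambda$ independent signs. Hoeffding's inequality gives $\Pr[\zeta<-\lambda/2]\le e^{-\lambda^2/(8T)}\le e^{-6}$.

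With probability at least $\frac34-e^{-3}-e^{-6}-\frac1{20}>\frac12$, block RIP therefore holds and
$$\mathrm{Regret}_T\ge\frac{\lambda^2}{4T}-6\ge\frac{\lambda^2}{8T}\ge\frac T{32Q^2}.$$

(c) Use intervals of length $\lambda=\lfloor T/Q\rfloor\ge t_0$ and reference scales $\alpha_t=e^{(t-T)/\lambda}$. Write $I=(\tau-\lambda,\tau]$, and plant only in $I$. In the planted run use the scales $\alpha_\tau\phi_t$, where $\phi_t=e^{-|t-\tau|/\lambda}$. These agree with the reference scales through round $\tau$, so (4) still holds. The learner's expected loss is at least $T-\lambda/4$.

The predictor $x\mapsto x(i^*)/(2\alpha_\tau)$ has expected loss
$$T-\sum_{t\in I}\phi_t+\frac14\sum_{t=1}^T\phi_t^2\le T-(1-e^{-1})\lambda+\frac{1+\lambda}4 .$$
The expected regret is thus at least $\lambda/8-1/4\ge T/(8Q)-3/8$.

It remains to check BBRCNP when the signs satisfy block RIP. Split any interval of length at least $t_0$ into pieces with lengths in $[t_0,2t_0)$. Within a piece, the scale varies by a factor of at most $e^2$. On that piece, the values of $\sum_t\langle x_t,v\rangle^2$ for any two $K$-sparse unit vectors $v$ differ by a factor of at most $\kappa^2$. Summing over the pieces preserves this inequality. ∎

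Applying the three parts with $W=\frac d{16}\log_4(T/d)$, $W=(d^2T)^{1/3}$ and $W=\sqrt{dT}$, respectively, gives the lower bounds on switch budget plus regret stated in Section 1.1.

## 4 Conclusions and Future Work

Under block RIP, a learner facing adversarial labels needs only $\tilde O(d)$ feature switches each time the horizon doubles, and it cannot manage with substantially fewer. This suffices for logarithmic expected regret. A high-probability guarantee costs more, because the learner can no longer offset a missed signal against its gains on other runs.

Our bounds leave a factor $\log^2d$ in the number of switches, and a factor $\tilde O(k)$ in the high-probability trade-off. We also do not know whether Theorem 2 holds with $k_0=O(k)$, or whether the rate in Theorem 8(c) can be attained.

## References

- J. Altschuler and K. Talwar. Online learning over a finite action set with limited switching. *COLT*, 2018.
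- R. Arora, O. Dekel and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. *ICML*, 2012.
- R. Baraniuk, M. Davenport, R. DeVore and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 2008.
- T. Blumensath and M. Davies. Iterative hard thresholding for compressed sensing. *Applied and Computational Harmonic Analysis*, 2009.
- X. Cao, J. Li, L. Liang, M. Xu and X. Zhang. New lower bound and upper bounds on the regret for online sparse linear regression. arXiv:2610.11551, 2026.
- N. Cesa-Bianchi, T. Cesari, R. Colomboni, E. Esposito, F. Fusco and T. Koren. The price of partial information with switching costs: a complete characterization for feedback graphs. arXiv:2606.03851, 2026.
- O. Dekel, J. Ding, T. Koren and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. *STOC*, 2014.
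- D. Foster, S. Kale and H. Karloff. Online sparse linear regression. *COLT*, 2016.
- S. Ito, D. Hatano, H. Sumita, A. Yabe, T. Fukunaga, N. Kakimura and K. Kawarabayashi. Efficient sublinear-regret algorithms for online sparse linear regression with limited observation. *NeurIPS*, 2017.
- P. Jain, A. Tewari and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*, 2014.
- S. Kale, Z. Karnin, T. Liang and D. Pál. Adaptive feature selection: computationally efficient online sparse linear regression under RIP. *ICML*, 2017.
- J. Li, S. Liao, Z. Xu and L. Nie. A polynomial-time algorithm for online sparse linear regression with improved regret bound under weaker conditions. *COLT*, 2025.
- T. Murata and T. Suzuki. Sample efficient stochastic gradient iterative hard thresholding method for stochastic sparse linear regression with limited attribute observation. *NeurIPS*, 2018.
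- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- A. Roth and I. Erev. Learning in extensive-form games: experimental data and simple dynamic models in the intermediate term. *Games and Economic Behavior*, 1995.
- E. M. Saad and G. Blanchard. Constant regret for sequence prediction with limited advice. *ALT*, 2023.
- U. Sherman and T. Koren. Lazy OCO: online convex optimization on a switching budget. *COLT*, 2021. Corrected version: arXiv:2102.03803.
- D. Simchi-Levi and Y. Xu. Phase transitions in bandits with switching constraints. arXiv:1905.10825, 2019.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Proofs for the Upper Bounds

We repeatedly use $1-e^{-x}\ge x/(1+x)$ for $x\ge0$. We also use $\sum_{n\le M}1/n\le\ell$, which follows from (2).

**Proof of Lemma 4.** Let $v_t$ be the correction used in round $t$, and let $u$ be any vector supported on $P_b$. Convexity gives the first inequality below. The second follows from clipping, since $|y_t|\le1$:
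$$(y_t-\hat y_t)^2-(y_t-\langle x_t,w_j+u\rangle)^2\le2(\hat y_t-y_t)(\hat y_t-\langle x_t,w_j+u\rangle)\le2(\hat y_t-y_t)\langle x_t,v_t-u\rangle .$$
By the update rule, the last expression equals
$$4B_j\big(\|v_t-u\|^2-\|v_{t+1}-u\|^2\big)+\frac{(y_t-\hat y_t)^2\|x_t(P_b)\|^2}{4B_j}.$$
Its sum over the batch is at most $4B_j\|u\|^2+|P_b|$.

Since $B_j\ge t_0$ and $|P_b|\le K$, block RIP gives
$$\sum_{t\in\mathcal T_b}(y_t-\langle x_t,w_j+u\rangle)^2\le\sum_{t\in\mathcal T_b}(y_t-\langle x_t,w_j\rangle)^2-2B_j\langle z_b,u\rangle+4B_j\|u\|^2 .$$
Add the two bounds and take $u=z_b(P_b)/8$. ∎

**Proof of Lemma 6.** Put $h=h_{i,n}$ and $a=n/8$. We may assume $h>0$. Mark $n$ batches in which $|z_b(i)|\ge h$, and call a marked batch a *hit* if $i\in P_b$.

Let $F$ be the event in the lemma, namely that $\pi(i)+\|\pi\|_1/m<ah^2$ at the end of the epoch. Credits never decrease. On $F$ there are therefore fewer than $a$ hits, and $\|\pi\|_1<mah^2$ throughout the epoch.

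Consider a marked batch that starts after $u$ hits and with $\|\pi\|_1<mah^2$. Because $\ell m\le d$, the uniform probes contain $i$ with probability at least $1-e^{-\ell m/d}\ge p$. If $u\ge1$, then $\pi(i)\ge uh^2$, so the reinforced probes contain $i$ with probability at least $1-e^{-\ell u/a}$. The conditional probability of a hit is thus at least
$$q_u=\max\Big\{p,\ \frac{\ell u}{a+\ell u}\Big\}.$$

Realize the hit indicator of each marked batch by comparing its conditional probability with a fresh uniform variable $\omega\in[0,1]$. Let a second counter $u'$ start at zero and increase by one whenever $\omega\le q_{u'}$. On $F$, whenever the two counters are equal and $u'$ increases, the batch is a hit. Hence the number of hits is always at least $u'$ on $F$, and so $F$ implies that the final value of $u'$ is less than $a$.

The waiting times of the second counter are independent geometric variables $\nu_u\in\{1,2,\dots\}$ with parameters $q_u$. Writing $\nu=\sum_{1\le u<a}\nu_u$, we obtain
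$$\Pr[F]\le\Pr[\nu_0+\nu>n]=\mathbf E\,(1-p)^{\max\{n-\nu,0\}}\le e^{-pn/2}\,\mathbf E\,e^{p\nu/2}.$$
Since $q_u\ge p$,
$$\mathbf E\,e^{p\nu_u/2}=\frac{q_u}{q_u-(1-e^{-p/2})}\le\frac1{1-p/(2q_u)}\le e^{p/q_u}.$$
Finally,
$$\sum_{1\le u<a}\frac1{q_u}\le\sum_{1\le u<a}\Big(1+\frac a{\ell u}\Big)\le2a=\frac n4 .$$
Together these give $\Pr[F]\le e^{-pn/4}$. ∎

**Proof of Lemma 5.** Put $n_0=8M/R=4\ell/p$, which is less than $M$. Define the deterministic quantities
$$A_i=\max_{n_0<n\le M}h_{i,n}\sqrt{n/M},\qquad D_i=\frac1M\sum_{n\le n_0}h_{i,n},\qquad\beta_i=A_i\sqrt{\ell/R}+2D_i .$$
Since $\sum_{n\le M}n^{-1/2}\le2\sqrt M$,
$$|g(i)|\le2A_i+D_i.\tag{5}$$

*The estimator.* The $\ell$ estimates whose median is $\hat g(i)$ are independent, and each has mean $g(i)$. Split one of them according to the rank of $|z_b(i)|$. The batches of rank greater than $n_0$ contribute variance at most
$$\frac1{R^2}\cdot\frac md\sum_{n>n_0}h_{i,n}^2\le\frac{A_i^2}R\sum_{n\le M}\frac1n\le\frac{A_i^2\ell}R .$$
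The remaining batches contribute mean absolute deviation at most $2D_i$. Each estimate therefore has expected absolute error at most $\beta_i$.

For $\lambda\ge1$, Markov's inequality shows that its error exceeds $\lambda\beta_i$ with probability at most $1/\lambda$. The median has such an error only if at least half of the estimates do, which has probability at most $2^\ell\lambda^{-\ell/2}$.

Let $\Lambda=\max_i|\hat g(i)-g(i)|/\beta_i$, with $0/0=0$. A union bound over the $d\le e^{\ell/2}$ coordinates gives
$$\Pr[\Lambda>\lambda]\le(4e/\lambda)^{\ell/2},\qquad\|\hat g-g\|_{(m)}\le\Lambda\|\beta\|_{(m)}.\tag{6}$$
Since $\ell\ge8$, integrating the tail gives $\mathbf E\Lambda^2\le2(4e)^2<240$.

*Part (a).* Write $\bar\Gamma_i=\mathbf E\Gamma_i$. Lemma 6 gives $\bar\Gamma_i\ge(1-e^{-pn/4})\,nh_{i,n}^2/(8M)$. Hence
$$h_{i,n}^2\le8\bar\Gamma_i\frac Mn\Big(1+\frac4{pn}\Big)=8\bar\Gamma_i\Big(\frac Mn+\frac{8M^2}{\ell Rn^2}\Big).$$
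For $n>n_0$ we have $4/(pn)\le1/\ell\le1/9$, so $A_i\le3\bar\Gamma_i^{1/2}$. Taking square roots and summing over $n\le n_0$ gives
$$D_i\le\sqrt{8\bar\Gamma_i}\,\Big(2\sqrt{8/R}+\sqrt{8\ell/R}\Big)\le14\sqrt{\bar\Gamma_i\ell/R}.$$
By (5) and $R\ge\ell$, it follows that
$$|g(i)|\le20\sqrt{\bar\Gamma_i},\qquad\beta_i\le31\sqrt{\bar\Gamma_i\ell/R}.$$
Taking expectations in (3) and applying (6), we conclude that
$$\|g\|_{(m)}^2\le800\,\mathbf E[G],\qquad\mathbf E\|\hat g-g\|_{(m)}^2\le240\cdot2\cdot31^2\,\frac\ell R\,\mathbf E[G].$$
Both constants are less than $C_0$.

*Part (b).* For each $i$, apply Lemma 6 with the index $n>n_0$ that attains $A_i$. Except with probability $de^{-\ell}\le e^{-\ell/2}$, we have $A_i^2\le8\Gamma_i$ for every $i$. By (6), $\Lambda\le4e^2<30$ except with probability $e^{-\ell/2}$.

We also have $D_i\le Zn_0/M=8Z/R$. When both events hold,
$$g(i)^2\le64\Gamma_i+128\frac{Z^2}{R^2},\qquad\beta_i^2\le16\frac\ell R\Gamma_i+512\frac{Z^2}{R^2}.$$
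The claim follows from (3) and (6). ∎

**Proof of Lemma 7.** If an epoch has $B_j<B'$, fewer than $M$ rounds remain after it, so it is the last. Until then, the batch length grows by a factor of at least $1+\gamma/2$ per epoch, because $B\ge2/\gamma$. Thus $MB(1+\gamma/2)^{J-2}\le T$ whenever $J\ge2$, which gives the bound on $J$. Each batch causes at most $K$ switches.

Fewer than $Mt_0\le MB$ rounds are left at the end, and each contributes at most $1$ to the regret. This settles the case $J=0$, so assume $J\ge1$, and hence $T\ge t_0$.

Let $w^*$ be an optimal $k$-sparse comparator, with support $S^*$. Its vector of predictions is an orthogonal projection of the vector of labels. Block RIP therefore gives $\|w^*\|^2\le1/\mu$. Put $\Delta_j=w^*-w_j$.

*Thresholding.* Let $S$ be the set of $s$ coordinates kept in step 5. Define
$$V=S\cup S^*\cup\mathrm{supp}(w_j),\qquad u=w_j+\eta\hat g(V).$$
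Then $|V|\le m$ and $H_s(w_j+\eta\hat g)=u(S)$. Let $\theta=\min_{i\in S}|u(i)|$. We have $(s-k)\theta^2\le\|u-w^*\|^2$ and $\|u(S^*\setminus S)\|\le\sqrt k\,\theta$. Moreover,
$$u(S)-w^*=(u-w^*)(S\cup S^*)-u(S^*\setminus S).$$
Projection onto a ball containing $w^*$ does not increase the distance to $w^*$. Hence
$$\|\Delta_{j+1}\|\le\Big(1+\sqrt{k/(s-k)}\Big)\|u-w^*\|\le(1+\gamma)\|u-w^*\| .$$
Expanding $\|u-w^*\|^2$ now gives
$$2\langle\hat g,\Delta_j\rangle\le\frac1\eta\Big(\|\Delta_j\|^2-\frac{\|\Delta_{j+1}\|^2}{(1+\gamma)^2}\Big)+2\eta\|g\|_{(m)}^2+2\eta\|\hat g-g\|_{(m)}^2.\tag{7}$$

*One epoch.* The vector $\Delta_j$ has at most $s+k\le m\le K$ nonzero entries. By block RIP, the average loss of $w_j$ over the epoch exceeds that of $w^*$ by
$$2\langle g,\Delta_j\rangle-\frac1{N_j}\sum_{t}\langle x_t,\Delta_j\rangle^2\le2\langle g,\Delta_j\rangle-\mu\|\Delta_j\|^2\le2\langle\hat g,\Delta_j\rangle-\frac\mu2\|\Delta_j\|^2+\frac2\mu\|\hat g-g\|_{(m)}^2 .$$
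Combine this with (7) and Lemma 4, using $\eta\mu/2=3\gamma$ and $2\eta\le2/\mu$. The regret against $w^*$ in epoch $j$ is at most
$$\frac{N_j}\eta\Big((1-3\gamma)\|\Delta_j\|^2-\frac{\|\Delta_{j+1}\|^2}{(1+\gamma)^2}\Big)+N_j\Xi_j+MK.$$

*Summation.* We have $N_{j+1}\le(1+\gamma)N_j$ and $(1+\gamma)^3(1-3\gamma)\le1$. In the sum over epochs, the coefficient of $\|\Delta_j\|^2$ is therefore nonpositive for every $j\ge2$. The distance terms total at most $N_1\|w^*\|^2/\eta\le MB/(\eta\mu)$. Adding the leftover rounds proves the lemma. ∎

**Proof of Theorem 2.** Take $M=\lceil64C_0\ell d/(\mu m)\rceil$, with $\ell=\Theta(\log d)$ odd and large enough to satisfy (2). This is possible because $\ln M\le\ln\ell+\ln d+O(1)$. Then
$$K=O(k\log d),\qquad M=O\Big(\frac{d\log d}k\Big),\qquad MK=O(d\log^2d).$$

Conditionally on the history before epoch $j$, Lemma 5(a) gives
$$\mathbf E[\Xi_j]\le\Big(2\eta C_0+\frac{4C_0\ell}{\mu R}-\frac18\Big)\mathbf E[G]\le\Big(\frac1{16}+\frac1{16}-\frac18\Big)\mathbf E[G]=0 .$$
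The epoch lengths are deterministic, so Lemma 7 yields
$$\mathbf E[\mathrm{Regret}_T]=O(MB+MK\log T).\tag{8}$$
Choosing $B=\lceil\max\{t_0,2/\gamma\}\rceil$ proves the first assertion.

Given a budget $W$, put $J^*=\lfloor W/(MK)\rfloor$. If $J^*<2$, then $W=O(d\log^2d)$. Always predicting zero has regret at most $T$, which suffices. Otherwise choose
$$B=\Big\lceil\max\Big\{t_0,\ \frac2\gamma,\ \frac TM e^{-\gamma(J^*-2)/4}\Big\}\Big\rceil .$$
Lemma 7 gives $J\le J^*$, so the budget is respected. Substituting this $B$ into (8) proves the second assertion. ∎

**Proof of Theorem 3.** We may assume $W\le T$, since otherwise predicting zero suffices. Let $\ell$ be the least odd integer that is at least $9+2\ln(2dT/\delta)$. Set
$$\bar J=2+\frac4\gamma\ln T=O(\ell),\qquad M=\Big\lfloor\frac W{K\bar J}\Big\rfloor,\qquad B=\lceil\max\{t_0,2/\gamma\}\rceil .$$
Note that $K\le3\ell m$.

If $R<64C_0\ell/\mu$, then $W<K\bar J(M+1)=O(d\ell^3)$. Predicting zero then has regret at most $T=O(d^2T\ell^6/W^2)$, as required.

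Otherwise the inputs are admissible, and Lemma 7 shows that the budget is respected. Also $M\ge1$, so
$$R\ge\frac{W}{6\ell\bar Jd}=\Omega\Big(\frac W{d\ell^2}\Big).$$
Block RIP and the projection step give $\|z_b\|_\infty\le1+2\|w_j\|\le3/\sqrt\mu$. Apply Lemma 5(b) conditionally in each epoch, with $Z=3/\sqrt\mu$. There are at most $T$ epochs, so the total failure probability is at most $2Te^{-\ell/2}\le\delta$.

When no failure occurs, the terms in $G$ have a nonpositive sum, as in the proof of Theorem 2. Thus
$$\Xi_j\le\Big(2\eta+\frac4\mu\Big)\frac{C_0mZ^2}{R^2}=O\Big(\frac k{R^2}\Big)$$
for every $j$. Lemma 7 now gives
$$\mathrm{Regret}_T=O\Big(MB+W+\frac{kT}{R^2}\Big)=O\Big(\frac{t_0W}k+W+\frac{kd^2T\ell^4}{W^2}\Big).\qquad∎$$
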